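# Quota and House Monotonicity with Weighted Seats

Claude

*Autonomous unpublished manuscript*

**Abstract.** When seats of different weights are apportioned to parties, the Greedy method of Chingoma et al. satisfies both a lower and an upper quota axiom "up to any seat" (WLQ-X-r and WUQ-X). It fails minimal house monotonicity: a party can lose representation when a new lightest seat is added. We show that the three axioms can be satisfied together if and only if there are at most five parties, in which case a polynomial-time method suffices. For any number of parties, they can be satisfied in polynomial time once WLQ-X-r is relaxed by a factor of two. We then address an open question about full house monotonicity, where the new seat may have any weight. This axiom is incompatible with WLQ-X-r for five or more parties. It is compatible with weighted envy-freeness up to any seat if and only if there are at most two parties.

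## 1 Introduction

An apportionment method should keep each party close to its proportional share, and it should not penalise a party when the house grows. For identical seats, the Quota method of Balinski and Young [1] meets both demands, whatever the number of parties.

Chingoma, Endriss, de Haan, Haret and Maly [3] study seats of unequal value, such as committee chairs. Their central results concern a lower quota axiom, WLQ-X-r, and an upper quota axiom, WUQ-X. Their Greedy method satisfies both, but violates even minimal house monotonicity (min-HM). Their weighted D'Hondt and Adams methods satisfy min-HM, but each meets only one of the two quota axioms. All three methods fail full house monotonicity (full-HM), and the authors ask whether some other method combines it with their stronger proportionality axioms. In this paper we examine how far monotonicity can be added to their guarantees.

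**Related work.** Chakraborty, Schmidt-Kraepelin and Suksompong [2] turn classical apportionment methods into picking sequences. These satisfy full-HM, but their fairness guarantees hold only "up to one" item. Liu and Reis [5] extend Tijdeman's earliest-deadline algorithm [6] to weighted items. With $m\ge2$ parties, they keep the deviation from quota on every prefix within $1-\frac1{2m-2}$ times the *largest* weight. The lower quota bounds we need refer to the *smallest* seat of any overrepresented party, which can be arbitrarily lighter. Our two sequential methods build on the algorithms of [1] and [5, 6].

Kawase, Mahara, Suksompong and Sumita [4] show that, for three or more agents, monotonicity under added goods conflicts with the combination of Pareto optimality and envy-freeness up to any fixed number of goods. Like them, we add light items that leave little room for heavy ones to change hands. Their result needs agents who value goods differently, so it does not cover objective weights.

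**Contribution.** Our main result is that WLQ-X-r, WUQ-X and min-HM are jointly satisfiable exactly when there are at most five parties (Theorems 2 and 3). For such elections, this strengthens the guarantees proved in [3] for both Greedy and weighted D'Hondt. For any number of parties, a factor of two in the lower quota bound restores compatibility (Theorem 4).

We also answer the question about full-HM negatively for WLQ-X-r with at least five parties (Theorem 5), and for weighted envy-freeness up to any seat with at least three (Proposition 6). For two parties the answer is positive (Proposition 7). The impossibility results apply to all deterministic methods, including those that reassign old seats when a new one arrives.

**Outline.** Section 2 recalls the model. Section 3 treats the quota axioms under min-HM, and Section 4 treats full-HM. Section 5 lists the remaining open cases. The proof of Theorem 4 is in the Appendix.

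## 2 The Model

We follow [3]. There are $m$ parties with positive integer vote counts $v_1,\dots,v_m$, and $k$ seats with positive integer weights $w_1\ge\dots\ge w_k$ of total $\omega$. Party $p$ has *share* $a_p=v_p/\sum_i v_i$ and *quota* $q(p)=a_p\omega$.

A *seat assignment* gives every seat to one party. The *representation* $r(p)$ is the total weight of the seats of $p$, and its *deficit* is $d(p)=q(p)-r(p)$. Deficits sum to zero. A party with negative deficit is *over quota*.

**Definition 1 (Proportionality).** A seat assignment provides

- *WLQ-1* if every party $p$ with $d(p)>0$ lacks some seat of weight greater than $d(p)$;
- *WLQ-X-r* if $d(p)<w_t$ for every party $p$ and every seat $t$ held by a party over quota;
- *WUQ-X* if $r(p)-w_t<q(p)$ for every party $p$ and every seat $t$ of $p$;
- *WEFX* if $(r(p)-w_t)/v_p\le r(p')/v_{p'}$ for all parties $p,p'$ and every seat $t$ of $p$.

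These formulations are equivalent to those in [3]. We write *2-WLQ-X-r* for the relaxation of WLQ-X-r that asks only for $d(p)<2w_t$.

A *weighted-seat assignment method* (WSAM) selects an assignment for every instance. It satisfies one of these axioms if all its outputs provide it. Methods that return tied assignments are covered by our impossibility results too, since we may fix one output per instance.

**Definition 2 (House monotonicity).** A WSAM satisfies *full-HM* if adding a seat, with the votes unchanged, never lowers a party's representation. It satisfies *min-HM* if this holds whenever the new seat weighs at most $w_k$.

Call a WSAM *sequential* if it assigns seat $t$ in round $t$, using only the votes and $w_1,\dots,w_t$. Let $\omega_t=w_1+\dots+w_t$, let $r_p^t$ be the representation of $p$ after round $t$, and put
$$d_p^t=a_p\omega_t-r_p^t,\qquad c_p^t=a_p\omega_t-r_p^{t-1}.$$
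We call $c_p^t$ the *claim* of $p$ in round $t$. The claims sum to $w_t$, so one of them is positive. The recipient of seat $t$ has $d_p^t=c_p^t-w_t$, and every other party has $d_p^t=c_p^t$.

**Lemma 1.** *A sequential WSAM that always selects a party with positive claim satisfies min-HM and WUQ-X.*

*Proof.* Appending a lightest seat leaves the earlier rounds unchanged, which gives min-HM. If $h$ is the last seat of $p$, then $r(p)-w_h=r_p^{h-1}<a_p\omega_h\le q(p)$. All other seats of $p$ weigh at least $w_h$. ∎

## 3 Lower and Upper Quota

The Quota method [1] applies the D'Hondt rule to the parties with positive claim. We use its weighted analogue, with an exception for a party whose deficit is about to become too large. Ties are always broken by party index.

**Definition 3 (Guarded Quota method).** In round $t$, let $O_t$ be the set of parties with negative claim. Let $\mu_t$ be the least weight of a seat held by a member of $O_t$, with $\mu_t=\infty$ if $O_t$ is empty. Call $p$ *urgent* if $c_p^t\ge\mu_t$.

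1. If some party is urgent, give seat $t$ to an urgent party.
2. Otherwise, give it to the party that minimises $(r_p^{t-1}+w_t)/a_p$ among those with positive claim.

**Example 1.** Take votes $(5,4,1)$ and weights $(4,3,2)$, as in [3]. Greedy assigns the seats to parties $(1,2,3)$. After a seat of weight $1$ is added it returns $(1,2,1,2)$, so party 3 loses its seat. The Guarded Quota method returns $(1,2,1)$ and then $(1,2,1,2)$. △

**Theorem 2.** *For at most five parties, the Guarded Quota method satisfies WLQ-X-r, WUQ-X and min-HM. It runs in polynomial time.*

*Proof.* The running time is clear, and Lemma 1 gives WUQ-X and min-HM. Note that $\mu_t\ge w_t$ in every round.

We first show that no round has two urgent parties. Suppose round $t$ does. Then $O=O_t$ is nonempty. Let $h<t$ be the latest seat held by a member of $O$, and let $y$ be its holder, so that $w_h=\mu_t$. Members of $O$ receive nothing in rounds $h+1,\dots,t-1$. Hence
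$$d_p^h\le c_p^t<0\qquad\text{for all }p\in O.$$
In particular $c_y^h<w_h\le\mu_h$, so $y$ received seat $h$ by rule 2.

Let $E=\{p: d_p^h>0\}$, which is disjoint from $O$. Every $p\in E$ had a positive claim in round $h$ and lost to $y$. Therefore
$$\frac{r_p^{h-1}+w_h}{a_p}\ge\frac{r_y^h}{a_y}>\omega_t,$$
where the last inequality is $c_y^t<0$. It follows that $d_p^h<w_h$ and $c_p^t<w_h$ for all $p\in E$. The two urgent parties thus lie outside $O\cup E$, and $|O|+|E|\le3$.

Since deficits sum to zero,
$$S:=-\sum_{p\in O}c_p^t\ \le\ -\sum_{p\in O}d_p^h\ \le\ \sum_{p\in E}d_p^h .$$
If $|O|=1$, the middle expression equals $w_h-c_y^h<w_h$. Otherwise $|E|\le1$, and the right-hand one is less than $w_h$. So the nonnegative claims in round $t$ sum to $w_t+S<2w_h$. This contradicts the existence of two claims of at least $w_h$.

We now prove by induction on $t$ that the assignment of the first $t$ seats provides WLQ-X-r. The case $t=0$ is vacuous. Let $z$ receive seat $t$.

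If $c_z^t<w_t$, then $z$ was selected by rule 2, and $(r_z^{t-1}+w_t)/a_z>\omega_t$. By the choice of $z$, the same inequality holds for every party with positive claim. All claims, and hence all deficits after round $t$, are then below the smallest weight $w_t$.

If $c_z^t\ge w_t$, the parties over quota after round $t$ are exactly those in $O_t$, so we need all deficits to be below $\mu_t$. This holds for $p\ne z$, since $p$ is not urgent. The members of $O_t$ were already over quota after round $t-1$. The induction hypothesis therefore gives $d_z^t\le d_z^{t-1}<\mu_t$. ∎

No method extends this guarantee to a sixth party. The idea is to keep two small parties waiting for a seat. While they wait, neither of two large parties may exceed its quota, and then both large parties need a seat at the same time.

**Theorem 3.** *For every $m\ge6$, no WSAM for $m$ parties satisfies WLQ-X-r, WUQ-X and min-HM.*

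*Proof.* Suppose there is such a WSAM. We fix the votes and then add seats in three stages.

*The votes.* There are $s=m-2\ge4$ *small* parties $1,\dots,s$. Choose distinct primes $P_1,\dots,P_s>\max\{s,105\}$ and put $\varepsilon_j=\lfloor P_j/7\rfloor/P_j$. Then $2/15<\varepsilon_j\le1/7$. By the Chinese remainder theorem, there are positive integers $v_1,\dots,v_s$ with
$$v_p\equiv1\pmod{P_j}\quad(j\ne p),\qquad v_p\equiv1-s\pmod{P_p}.$$
They are distinct, and their sum $V$ is divisible by every $P_j$. By adding the same large multiple of $P_1\cdots P_s$ to each, we may assume that $v_p<7V/27$ and $v_p<2v_{p'}$ for all small $p,p'$. Two *large* parties receive $2V$ votes each. A large party thus has share $2/5$, and a small party has share less than $7/135$.

For each small party $f$, define
$$\tau_f=s+10-\varepsilon_f,\qquad K_f=V\tau_f-\sum_{p\le s,\ p\ne f}\lfloor v_p\tau_f\rfloor-1 .$$
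Both $V\tau_f$ and $K_f$ are integers. For small $p\ne f$, the fractional part of $v_p\tau_f$ is $1-\varepsilon_f$. Hence $K_f=v_f\tau_f+(s-1)(1-\varepsilon_f)-1$, and
$$v_f\tau_f<K_f<v_f\tau_f+s.\tag{1}$$

*Stage 1.* Start with five seats of weight $M=7K_1\cdots K_s$. Each large party has quota $2M$. It receives at most two seats by WUQ-X, and at least two by WLQ-X-r. The fifth seat goes to a small party $f$.

Drop the subscript $f$ from $\varepsilon_f,\tau_f,K_f$, and measure weights in units of $M/K$. The five seats now weigh $K$ each. Seats of weight $1$ and $6/7$ are admissible, because $M/K$ is a multiple of $7$.

Put $q_p=v_p\tau$ for small $p$. If $p\ne f$, then $|q_p-q_f|\ge\tau>s+4$ and $2K>2q_f\ge q_p+\tau$. Together with (1), this shows:
$$\text{for small }p\ne f,\text{ the interval }[q_p,q_p+4]\text{ contains no multiple of }K.\tag{2}$$
So if the representation of such a party lies in this interval, it holds a seat added after Stage 1. Inequality (1) also gives $5K<\frac{35}{27}V\tau+5s<2V\tau$.

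*Stage 2.* Add seats of weight $1$, one at a time, until the total weight is $5V\tau$. The final quotas are $q_p$ for the small parties and $2V\tau$ for the large ones. By min-HM, each addition raises each representation by $0$ or $1$.

Party $f$ never reaches $K+1$. It would then hold a unit seat whose removal leaves $K>q_f$, contrary to WUQ-X. By (2) and the same argument, no other small party $p$ ever reaches $\lceil q_p\rceil+1$. A large party ends with at most $2V\tau$. Otherwise it would hold a unit seat, as $5K<2V\tau$, and again violate WUQ-X.

The small parties other than $f$ therefore end with a total of at least
$$V\tau-K=\sum_{p\le s,\ p\ne f}\lfloor q_p\rfloor+1 .$$
One of them, say $y$, has representation $\lceil q_y\rceil$. It is over quota by $\varepsilon$, and it holds a unit seat by (2). By WLQ-X-r, all deficits are below $1$. So both large parties are exactly at quota, and every small $p\ne f$ has at least $\lfloor q_p\rfloor$. Comparing totals, the $s-2\ge2$ small parties other than $f$ and $y$ have exactly $\lfloor q_p\rfloor$. Each of these *waiting* parties has deficit $1-\varepsilon\ge6/7$.

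*Stage 3.* Add three seats of weight $6/7$, one at a time. A party's *gain* is the increase in its representation since the end of Stage 2. By min-HM, gains are nonnegative and rise by at most $6/7$ per step.

After step $i$, the gains sum to $6i/7$. A party holding $j\le i$ new seats has a gain congruent to $-j/7$ modulo $1$. Thus every positive gain is at least $1-i/7$, and a party whose gain lies strictly between $0$ and $1$ holds a new seat.

Suppose a large party first gains in step $i\in\{1,2\}$. Its gain is at most $6/7$, so it holds a new seat. It is over quota, since its quota has risen by only $12i/35<1-i/7$. At most $i$ parties have gained, because $(i+1)(1-i/7)>6i/7$. So some waiting party has gained nothing and still has deficit at least $6/7$. This contradicts WLQ-X-r.

Hence neither large party gains in the first two steps. They cannot both gain in the third, since $2\cdot\frac47>\frac67$. One of them therefore ends with deficit $36/35>1$.

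Meanwhile, the quota of $y$ has risen by less than $\frac7{135}\cdot\frac{18}7=\frac2{15}<\varepsilon$, so $y$ is still over quota. Its representation lies in $[q_y,q_y+4]$, so by (2) it holds a seat of weight at most $1$. This again contradicts WLQ-X-r. ∎

The loss forced by Theorem 3 is at most a constant factor. To show this, we modify the earliest-deadline algorithm of [5, 6] so that the tolerated deficit shrinks with the seats.

**Definition 4 (Deadline method).** Maintain a number $\Theta$, initially $w_1$. Round $t$ has three steps.

1. If $\Theta>2w_t$ and all claims are below $w_t$, *reset* $\Theta$ to $2w_t$. Write $\Theta_t$ for the value of $\Theta$ after this step.
2. If $\Theta_t\le2w_t$, the *candidates* are the parties with positive claim. Otherwise they are the parties with claim at least $w_t$.
3. Let $\lambda_p^t$ be the largest weight among the seats $1,\dots,t$ that were not given to $p$ in earlier rounds, and put $\theta_p^t=\min\{\Theta_t,\lambda_p^t\}$. Give seat $t$ to the candidate with the smallest *deadline* $(r_p^{t-1}+\theta_p^t)/a_p$.

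Step 1 ensures that a candidate exists when $\Theta_t>2w_t$.

**Theorem 4.** *For any number of parties, the Deadline method satisfies 2-WLQ-X-r, WLQ-1, WUQ-X and min-HM. It runs in polynomial time.*

Since WLQ-1 holds without relaxation, the method meets the classical lower and upper quota when all seats weigh the same.

## 4 Full House Monotonicity

When the new seat may have any weight, lower quota alone leads to an impossibility.

**Theorem 5.** *For every $m\ge5$, no WSAM for $m$ parties satisfies WLQ-X-r and full-HM.*

*Proof.* Suppose there is such a WSAM. We construct a base instance and compare four of its extensions.

*Parameters.* Let $\ell=\lfloor m/2\rfloor+1$ and $\delta=1/(4m)$, so $3\le\ell\le m-2$. Let $y=1+2\delta$ if $m$ is odd, and $y=1$ if $m$ is even. Put $\sigma=\ell-1+y$ and $x=\sigma-\delta$. For either parity, substitution gives $2\sigma\ge m+1$, $x+2\sigma<2m$, and
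$$\frac{x+\ell-1}m>1,\qquad\frac{x+\sigma}m>y.\tag{3}$$
We can therefore choose positive rationals $\gamma,\beta$ with
$$\frac{x+\sigma}m-1<\gamma<\beta<1-\frac\sigma m.\tag{4}$$
Put $b=x-\gamma$. Since $\sigma/m-\gamma>1/m>\delta$, we have
$$b+\frac\sigma m>\sigma,\qquad b+\frac xm>x.\tag{5}$$
From (4) and $\beta<1/2$ we also obtain
$$b+\frac{x+\sigma}m<x+1,\qquad\beta+\frac{x+\sigma}m<2<b.\tag{6}$$
For example, $m=5$ admits $y=1.1$, $x=3.05$, $\beta=0.35$ and $b=2.8$. Only finitely many rationals occur below, so a common scaling, fixed in advance, makes all votes and weights integers.

*The base instance.* Let $M$ be large. Party $p$ has $M+b_p$ votes, where the *offsets* are $b_1=b$, $b_2=\beta$, and $b_p=0$ otherwise. There are $m-1$ seats of weight $M$ and one *long* seat of weight $M+b+\beta$. Each quota equals the party's vote count.

Every party receives exactly one seat. Otherwise some party has none, and hence deficit at least $M$. Another has at least two, so it is over quota and holds a seat of weight $M$, contrary to WLQ-X-r. Let $f$ be the holder of the long seat.

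If $f\ne1$, put $g=1$. If $f=1$, put $g=2$ and measure all weights and offsets from now on in units of $\beta/b$, still writing $M$ for the weight of an ordinary base seat. Let $R$ be the set of the $m-2$ parties other than $f$ and $g$. In both cases:

- the offset of $g$ is $b$, and the offsets in $R$ lie in $[0,\beta]$;
- the long seat weighs more than $M+x$;
- party $f$ is over quota by at least $b$.

*The extensions.* Let $Y$ consist of one seat of weight $y$ and $\ell-1$ seats of weight $1$, so $Y$ has total weight $\sigma$. We extend the base instance by each of the following collections of *light* seats:
$$Y,\qquad\{x\},\qquad A=\{x,\underbrace{1,\dots,1}_{\ell-1}\},\qquad B=\{x\}\cup Y.$$
By full-HM, every party keeps representation at least $M$. As $M$ is large, every party still holds exactly one base seat. Call $e(p)=r(p)-M$ the *excess* of $p$.

If the light seats have total weight $z$, then $q(p)-M$ tends to the offset of $p$ plus $z/m$ as $M\to\infty$. We use only finitely many strict inequalities about quotas, so we may calculate with these limits. By full-HM and (6), party $f$ is over quota and has $e(f)>x$ in all four extensions.

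In the extension by $Y$ we have $e(g)>x$. This is clear if $g$ holds the long seat or all of $Y$. Otherwise another party holds a seat of $Y$, say of weight $u$. That party is over quota: we know this for $f$, and (4) gives it for members of $R$. By (5), the deficit of $g$ is at least $b+\sigma/m-(\sigma-u)>u$, contrary to WLQ-X-r.

The same argument, using the second inequality in (5), gives $e(g)\ge x$ in the extension by $\{x\}$. By full-HM,
$$e(g)\ge x\ \text{ in }A,\qquad e(g)>x\ \text{ in }B.\tag{7}$$

Call the long seat and the light seats *special*. In $A$ there are $\ell+1$ special seats, and $f$ and $g$ together hold at least two. In $B$ there are $\ell+2$, and $f$ and $g$ together hold at least three. Indeed, both have excess above $x$, which takes two light seats for a party without the long seat.

In either instance, $R$ thus holds at most $\ell-1<|R|$ special seats, and some member of $R$ has excess zero. By (3), its deficit exceeds the weight of every seat of $Y$ that is present. So WLQ-X-r implies that, in $A$ and in $B$, no party over quota holds a seat of $Y$. This has three consequences:

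1. Party $f$ holds no seat of $Y$. Since $e(f)>x$, it holds the long seat.
2. Party $g$ does not hold both the seat $x$ and a seat of $Y$, by (6).
3. No member of $R$ holds two seats of $Y$, by (6).

In $A$, party $g$ must hold the seat $x$, by (7) and $\ell-1<x$. The unit seats therefore go to $\ell-1\ge2$ different members of $R$.

In $B$, party $g$ cannot hold the seat $x$, since its excess would then be exactly $x$. As $\sigma-1<x$, it needs all of $Y$. The seat $x$ is the only special seat left, so at most one member of $R$ has positive excess. But $B$ arises from $A$ by adding one seat, contradicting full-HM. ∎

The weighted Adams method satisfies WEFX and min-HM [3]. Under full-HM, envy-freeness already becomes impossible with three parties.

**Proposition 6.** *For every $m\ge3$, no WSAM for $m$ parties satisfies WEFX and full-HM.*

*Proof.* Suppose there is such a WSAM. Take votes $(107,400,\dots,400)$ and $4m-3$ seats of weight $100$. By WEFX, party 1 gets a seat. It cannot get two or more, since another party would have at most three and $100/107>300/400$. No other party gets five or more, since $400/400>100/107$. The seat counts are thus $(1,4,\dots,4)$.

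Now add a subcollection of the light seats $\{8,3,3,3\}$. By full-HM, every party keeps its number of heavy seats. WEFX implies the following.

1. If a party $p\ne1$ holds a light seat, then party 1 holds light seats of total weight at least $7$.
2. Party 1 does not hold both the $8$ and a $3$. Otherwise some other party has representation at most $403$, and $108/107>403/400$.
3. If a party $p\ne1$ holds two light seats, then every party other than 1 holds a light seat.

With $\{3,3,3\}$ added, party 1 takes all three seats. With $\{8,3,3\}$ added, it takes the $8$, and the two $3$s go to two different other parties. With $\{8,3,3,3\}$ added, full-HM gives party 1 light weight at least $9$, so it holds all three $3$s. Full-HM also requires two other parties to hold a light seat, but only one such seat remains. ∎

This bound on the number of parties is tight.

**Proposition 7.** *For two parties, some WSAM satisfies WEFX, WLQ-X-r, WUQ-X and full-HM.*

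*Proof.* WEFX implies WUQ-X [3]. With two parties, WUQ-X implies WLQ-X-r, because one party's deficit is the other's surplus. It remains to achieve WEFX and full-HM.

Fix the votes. By induction on the size of the multiset $W$ of weights, we choose a WEFX assignment in which the representation $\rho(W)$ of party 1 satisfies
$$\rho(W-w)\le\rho(W)\le\rho(W-w)+w\qquad\text{for every seat }w\in W.$$
These inequalities express full-HM. Start with $\rho(\emptyset)=0$. For nonempty $W$, put
$$L=\max_w\rho(W-w),\qquad H=\min_w\big(\rho(W-w)+w\big).$$
For distinct seats $u,w$, the induction hypothesis gives $\rho(W-u)\le\rho(W-u-w)+w\le\rho(W-w)+w$. Hence $L\le H$.

Take a seat $w$ attaining $L$, and extend the assignment chosen for $W-w$ by giving $w$ to party 2. The resulting assignment $\alpha$ has $r(1)=L$, and it satisfies the WEFX inequalities for the seats of party 1. Symmetrically, some assignment has $r(1)=H$ and satisfies them for the seats of party 2.

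Among the assignments with $r(1)\in[L,H]$, take one that maximises $\min\{r(1)/v_1,\,r(2)/v_2\}$. By symmetry, assume $r(1)/v_1\ge r(2)/v_2$. The WEFX inequalities for the seats of party 2 are then automatic. If $r(1)=L$, choose $\alpha$, which provides WEFX.

Otherwise choose the maximiser. Suppose it had $(r(1)-z)/v_1>r(2)/v_2$ for some seat $z$ of party 1. The value $\max\{L,r(1)-z\}$ lies in $[L,r(1))$ and is the representation of party 1 in some assignment. In that assignment both ratios exceed $r(2)/v_2$, contradicting maximality. ∎

As described, this last method can take exponential time.

## 5 Conclusion and Future Work

With weighted seats, whether quota and house monotonicity can be combined depends on the number of parties. Table 1 collects our results.

*Table 1: Numbers of parties $m\ge2$ for which a WSAM with the given axioms exists.*

| Axioms | Exists | Does not exist |
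|---|---|---|
| min-HM, WLQ-X-r, WUQ-X | $m\le5$ | $m\ge6$ |
| min-HM, 2-WLQ-X-r, WLQ-1, WUQ-X | all $m$ | – |
| full-HM, WLQ-X-r | $m=2$ | $m\ge5$ |
| full-HM, WEFX | $m=2$ | $m\ge3$ |

We have not settled whether full-HM is compatible with WLQ-X-r for three or four parties, or with WUQ-X alone for three or more. We also do not know whether the factor of two in Theorem 4 is optimal.

## Appendix: Supplementary Material for Section 3

The proof below follows the earliest-deadline argument of Liu and Reis [5], which looks back to the last round that served a party with a late deadline. The resets, the two kinds of candidates and the party-specific tolerances need additional arguments.

*Proof of Theorem 4.* The running time is clear. All candidates have positive claim, so Lemma 1 gives WUQ-X and min-HM.

The sequence $\Theta_t$ is non-increasing, and $w_t\le\theta_p^t\le\Theta_t\le w_1$. Let $f$ be the recipient of seat 1. Then $\theta_p^t=\Theta_t$ for all $p\ne f$. We claim that
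$$d_p^t<\theta_p^t\qquad\text{for all parties }p\text{ and rounds }t.\tag{8}$$

This suffices. A party with positive final deficit lacks some seat, so $\lambda_p^k$ is the weight of a seat it does not hold. Thus (8) gives WLQ-1. If a party ends over quota and $h$ is its last seat, then its claim in round $h$ was below $w_h$. Step 2 forces $\Theta_h\le2w_h$. By (8), all final deficits are below $\Theta_k\le2w_h$, which gives 2-WLQ-X-r.

To prove (8), suppose that $d_x^t\ge\theta_x^t$ for some party $x$ and round $t$. Call a round $s\le t$ *due* if it has no reset and its recipient's deadline is at most $\omega_t$. Let $\tau$ be the last round up to $t$ that is not due, or $0$ if there is none. We put $\omega_0=d_p^0=0$.

Write $\Theta=\Theta_t$, and note that $\Theta_s=\Theta$ for $\max\{\tau,1\}\le s\le t$. Let $Q$ consist of $x$ and the recipients of seats $\tau+1,\dots,t$. Put $\eta=w_\tau$ if $\tau\ge1$ and $\Theta\ge2w_\tau$, and put $\eta=0$ otherwise. We first show that every $p\in Q$ satisfies
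$$d_p^\tau\le0\qquad\text{or}\qquad d_p^\tau<\eta\le\theta_p^t.\tag{9}$$

The first alternative holds if $\tau=0$ or if $p$ holds all the seats $1,\dots,\tau$. Otherwise $\theta_p^s$ is constant for $\tau\le s\le t$, and its value is at least $w_\tau\ge\eta$. There are two cases.

- Round $\tau$ has a reset. Then $d_p^\tau\le c_p^\tau<w_\tau=\eta$.
- Round $\tau$ has no reset. Then its recipient has a deadline greater than $\omega_t$. The deadline of $p$ in that round is at most $\omega_t$, because $p=x$ or $p$ receives a seat in a later due round. So $p$ was not a candidate. Hence either $c_p^\tau\le0$, or $\Theta>2w_\tau$ and $c_p^\tau<w_\tau=\eta$.

This proves (9).

Now put $\Delta_p=d_p^t-d_p^\tau$. By (9), $\Delta_x>0$. If $x\ne f$, then $d_x^t\ge\Theta\ge2\eta$, and (9) gives the stronger bound $\Delta_x>\eta$.

For $p\in Q\setminus\{x\}$, let $s$ be its last seat up to round $t$. Round $s$ is due, so
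$$d_p^t=a_p\omega_t-r_p^{s-1}-w_s\ge\theta_p^s-w_s\ge0 .$$
Hence $\Delta_p\ge-\eta$. If $p\ne f$, then $\theta_p^s-w_s=\Theta-w_s\ge\eta$, so $\Delta_p\ge0$.

Whether or not $x=f$, these bounds give $\sum_{p\in Q}\Delta_p>0$. But all the seats $\tau+1,\dots,t$ go to members of $Q$, so
$$\sum_{p\in Q}\Delta_p=\Big(\sum_{p\in Q}a_p-1\Big)(\omega_t-\omega_\tau)\le0 .$$
This contradiction proves (8). ∎
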